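# Reaching the Threshold in the $k$-Submodular Cover Problem: Tight Bounds from Disjoint Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for $k$-Submodular Cover ($\mathsf{kSC}$) guarantee about half of the threshold $T$, and beating the fraction $k/(2k-1)$ takes exponentially many queries. We determine how much redundancy an instance needs for this barrier to disappear. Let $L=\ln(1/\delta)$, and suppose that the instance has $r$ unknown covers with disjoint supports. We show that the value $(1-\delta)T$ can be reached in polynomial time exactly when $r$ exceeds $r^*=L\min\{k,L\}$, up to a constant factor. Above this point, the best possible solution size is $\Theta(L+L^2/\ln(r/r^*))$ times the average size of the covers. For $k\ge L$, a stochastic greedy algorithm with $O(nk\log n)$ queries attains both bounds. For integer-valued functions we obtain exact covers, and a tight ratio $\Theta(\ln T\cdot\min\{k,\ln T\})$ for packing disjoint covers.

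**Keywords:** $k$-Submodular Cover · Stochastic greedy · Query lower bounds

## 1 Introduction

Many allocation tasks select elements of a ground set $V$ and give each of them one of $k$ roles. Such an assignment is a **$k$-set** $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$, and its size is $|\mathbf x|=\sum_i|X_i|$. Utilities with diminishing returns on $k$-sets are modelled by $k$-submodular functions.

**Definition 1 ($\mathsf{kSC}$ problem).** Let $f$ be monotone and $k$-submodular, and let $T>0$. A *cover* is a $k$-set $\mathbf x$ with $f(\mathbf x)\ge T$. The task is to find a cover of minimum size $\mathsf{opt}$.

The threshold is a requirement, such as a revenue target over $k$ products or an amount of information to be collected by $k$ kinds of sensors. For $k=1$, greedy reaches $(1-\delta)T$ with $O(\ln(1/\delta))\,\mathsf{opt}$ elements [9]. For $k\ge2$, the existing algorithms [1–4] guarantee at most $T/2$. Nguyen, Tran, Giang and Pham [1] reach $(1-\delta)T/2$ by stochastic greedy and ask whether their guarantee can be surpassed. In the worst case there is little room: no algorithm with subexponentially many queries beats the fraction $k/(2k-1)$, at any size [6, 7].

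The obstacle is that an element with the wrong role cannot be used again. This should matter less when no small set of elements is indispensable, as in a large customer base or a densely deployed sensor field. We measure such redundancy by the number of disjoint covers.

**Definition 2.** Covers are *disjoint* if no element is selected by two of them. We write $\mathsf{opt}_r$ for the minimum average size of $r$ disjoint covers, when they exist. Thus $\mathsf{opt}_1=\mathsf{opt}$.

The algorithm is not told these covers. How many are needed before it can reach the threshold, and how large must its solution be?

**Table 1.** Algorithms for monotone $\mathsf{kSC}$, with $n=|V|$ and $L=\ln(1/\delta)$.

| Reference | Disjoint covers needed | Utility | Size | Queries |
|---|---|---|---|---|
| Streaming [2] | $1$ | $(1-\epsilon)T/2$ | $O(1/\epsilon)\,\mathsf{opt}$ | $O(\frac{nk}{\epsilon}\log n)$ |
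| FastSG [1] | $1$ | $(1-\delta)T/2$ | $O(L)\,\mathsf{opt}$ | $O(nk\log^2 n\log\frac n\delta)$ |
| Greedy [8] | $1$ | $T/2$ | $\mathsf{opt}$ | $O(nk\,\mathsf{opt})$ |
| BatchSG (this work) | $r\ge \mathrm e^8L^2$ | $(1-\delta)T$ | $O\big(L+\frac{L^2}{\ln(r/L^2)}\big)\mathsf{opt}_r$ | $O(nk\log n)$ |
| NoisySG (this work) | $r\ge \mathrm e^8kL$ | $(1-\delta)T$ | $O\big(L+\frac{L^2}{\ln(r/(kL))}\big)\mathsf{opt}_r$ | $\mathrm{poly}(n,k)$ |

**Our contribution.** We answer both questions up to absolute constants, for every $k\ge2$ and $\delta\in(0,1/8]$. Put
$$L=\ln\frac1\delta,\qquad r^*=L\min\{k,L\},\qquad \beta^*=L+\frac{L^2}{\ln(r/r^*)}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for the class of instances with $r$ disjoint covers.*

*(a) If $r\ge\mathrm e^8r^*$, a randomized polynomial-time algorithm returns, with probability at least $3/4$, a $k$-set $\mathbf s$ with $f(\mathbf s)\ge(1-\delta)T$ and $|\mathbf s|=O(\beta^*)\,\mathsf{opt}_r$. It needs neither $r$ nor $\mathsf{opt}_r$. For $k\ge L$ it makes $O(nk\log n)$ queries.*

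*(b) If $r\ge\mathrm e^8r^*$, achieving $f(\mathbf s)\ge(1-\delta)T$ and $|\mathbf s|\le c\beta^*\mathsf{opt}_r$ with probability $1/2$ requires $2^{\Omega(n)}$ queries.*

*(c) If $r\le cr^*$, achieving $f(\mathbf s)\ge(1-\delta)T$ with probability $1/2$ requires $2^{\Omega(n)}$ queries, whatever the size of $\mathbf s$.*

*The constants in $2^{\Omega(n)}$ depend on $r$ and $\delta$.*

So for large $k$, the smallest uncovered fraction that can be guaranteed is $\exp(-\Theta(\sqrt r))$. The classical size factor $O(L)$ returns only when $r$ is polynomial in $1/\delta$, even for $k=2$. The benchmark $\mathsf{opt}_r$ cannot be replaced by $\mathsf{opt}$ (Remark 2).

If $f$ and $T$ are integral, the choice $\delta=1/(2T)$ in part (a) gives an exact cover. We also determine how many disjoint exact covers can be found.

**Theorem 2.** *Let $f$ be integer-valued and let $T\ge4$ be an integer. Let $\nu$ be the maximum number of disjoint covers, and let $\tau=\ln T\cdot\min\{k,\ln T\}$. There are absolute constants $c_1,c_2>0$ such that:*

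*(a) A randomized polynomial-time algorithm finds $\lfloor c_1\nu/\tau\rfloor$ disjoint covers with probability at least $1/2$.*

*(b) For every $k\ge2$ and all large $T$, there is a family of instances with $n=\Theta(T^{1/4})$ and $\nu\ge c_2\tau$ on which finding even one cover with probability $1/2$ takes $\exp(\Omega(n/\log^{10}n))$ queries.*

**Additional Related Works.** Pham et al. [2] introduced $\mathsf{kSC}$. Element costs were added in [3] and a matroid constraint in [4]. For monotone maximization, Iwata, Tanigawa and Yoshida [6] proved the ratio $k/(2k-1)$, and Chen [7] recently proved it optimal.

The closest earlier work on disjoint covers concerns $k=1$. Călinescu, Chekuri and Vondrák [10] pack disjoint bases of a polymatroid within a factor $O(\ln T)$, which is tight by the hardness of the domatic number [11]. Theorem 2 shows that the factor becomes $\Theta(\ln^2T)$ for large $k$. A squared logarithm also occurs in the online algorithm of [12] for $k=1$, where it comes from not knowing the packing number. Our lower bound holds offline and with $r$ known. Vondrák [16] used a packing number to parameterize a different problem, non-monotone maximization over matroid bases.

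BatchSG is a stochastic greedy algorithm in the line of [1, 8, 13]. Its disjoint batches resemble the segments of the submodular secretary algorithm [19]. Subsampling has been used to protect an unknown optimum in non-monotone maximization [14]. Our lower bounds use the hidden-partition method of [15, 16, 20] with hidden positions as in [6, 7]. Their new ingredient is a gluing operation for deficit functions, applied at many scales.

**Organization.** Section 2 fixes notation. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 treats exact covers, and Section 6 concludes.

## 2 Preliminaries

**$k$-set notions.** The support of $\mathbf x$ is $supp(\mathbf x)=\bigcup_iX_i$. If $e\in X_i$, then $\mathbf x(e)=i$ is the *position* of $e$. We identify $\mathbf x$ with its set of pairs $(e,\mathbf x(e))$. We write $\mathbf 0$ for the empty $k$-set, $\sqsubseteq$ for inclusion, and $\mathbf x|_A$ for the restriction to $A\subseteq V$. The meet $\mathbf x\sqcap\mathbf y$ consists of the common pairs. The join $\mathbf x\sqcup\mathbf y$ is the union with all elements that receive two different positions removed.

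**$k$-submodular function.** A function $f$ on $k$-sets is $k$-submodular if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$ always holds. We assume $f(\mathbf 0)=0$ and access $f$ by value queries. For $e\notin supp(\mathbf x)$, let $\Delta_{(e,i)}f(\mathbf x)=f(\mathbf x\sqcup(e,i))-f(\mathbf x)$. By Ward and Živný [5], $f$ is monotone and $k$-submodular if and only if
$$\Delta_{(e,i)}f(\mathbf x)\ge\Delta_{(e,i)}f(\mathbf y)\ge0\qquad\text{for all }\mathbf x\sqsubseteq\mathbf y,\ e\notin supp(\mathbf y),\ i\in[k].\tag{1}$$

**Deficit.** Our algorithms replace $f$ by $\min\{f,T\}$, which preserves (1). The *deficit* is $d=T-f\ge0$. If $\mathbf s$ and $\mathbf u$ have disjoint supports, (1) gives
$$\sum_{(e,i)\in\mathbf u}\Delta_{(e,i)}f(\mathbf s)\ge d(\mathbf s)-d(\mathbf s\sqcup\mathbf u).\tag{2}$$

**Disjoint covers.** Fix $r$ disjoint covers attaining $\mathsf{opt}_r$, with supports $O_1,\dots,O_r$. Let $\mathbf o$ be their join and $O=\bigcup_jO_j$, so $|O|=r\,\mathsf{opt}_r\ge r$. For $A\subseteq O$ put $h(A)=d(\mathbf o|_A)$. This set function is nonnegative, nonincreasing and supermodular. It equals $T$ on $\emptyset$, and it equals $0$ on every set containing some $O_j$.

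The following sampling lemma is standard (cf. [10, 15]).

**Lemma 1.** *(a) Let $A,B\subseteq O$. If a random $B'\subseteq B$ contains each element of $B$ with probability at least $p$, then $\mathbb E\,h(A\cup B')\le(1-p)h(A)+p\,h(A\cup B)$.*

*(b) If $W$ contains each element independently with probability at least $p$, and $I$ is a union of $m$ of the sets $O_j$, then $\mathbb E\,h(I\cap W)\le(1-p)^mT$.*

*Proof.* Add the elements of $B$ to $A$ in a fixed order, and let $w_b\ge0$ be the decrease of $h$ caused by $b$. Supermodularity gives $h(A)-h(A\cup B')\ge\sum_{b\in B'}w_b$. Taking expectations proves (a). For (b), apply (a) to the $m$ sets $O_j$ in turn. ∎

Throughout, $\delta\le1/8$, so $L\ge2$.

## 3 Stochastic Approximation Algorithms

Each algorithm is first described with a guessed parameter, which is then removed by doubling.

### 3.1 BatchSG Algorithm

The algorithm of [1] takes samples large enough to hit one fixed optimal solution. We take samples so small that they contain about one element of all $r$ covers together. Most of every cover then stays untouched.

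> **Algorithm 1: BatchSG($N$)**
> 1. Put each element of $V$ independently into one of $N$ batches $V_1,\dots,V_N$, uniformly at random. Set $\mathbf s^0=\mathbf 0$.
> 2. For $j=1,\dots,N$: choose $e\in V_j$ and $i\in[k]$ maximizing $\Delta_{(e,i)}f(\mathbf s^{j-1})$, and set $\mathbf s^j=\mathbf s^{j-1}\sqcup(e,i)$. If $V_j=\emptyset$, set $\mathbf s^j=\mathbf s^{j-1}$.
> 3. Return the first $\mathbf s^j$ with $d(\mathbf s^j)\le\delta T$, if there is one.

**Lemma 2.** *If $N\ge|O|$, then for all integers $1\le m\le r$ and $0\le t\le N$,*
$$\mathbb E\,d(\mathbf s^t)\le\Big[\Big(\frac tN\Big)^m+\exp\Big(-\frac{rt}{6mN}\Big)\Big]T.$$

*Proof.* Fix $j<t$ and condition on $V_1,\dots,V_j$. Let $W$ be the set of remaining elements. Each of them lies in $V_{j+1}$ independently with probability $1/(N-j)$. For the analysis, thin this batch so that the probability is exactly $1/N$.

A given $e\in O\cap W$ is the only element of $O$ in the thinned batch with probability at least $\frac1N(1-\frac1N)^{N-1}\ge\frac1{3N}$. These events are disjoint. Hence the expected gain in step $j+1$ is at least
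$$\frac1{3N}\sum_{e\in O\cap W}\Delta_{(e,\mathbf o(e))}f(\mathbf s^j).$$

Form $g=\lfloor r/m\rfloor\ge r/(2m)$ disjoint sets $I$, each a union of $m$ supports. By (2) and monotonicity, the terms with $e\in I\cap W$ sum to at least $d(\mathbf s^j)-h(I\cap W)$.

Now remove the conditioning. The set $W$ contains each element independently with probability $1-j/N$, so $\mathbb E\,h(I\cap W)\le(t/N)^mT$ by Lemma 1(b). Thus $a_j=\mathbb E\,d(\mathbf s^j)-(t/N)^mT$ satisfies
$$a_{j+1}\le\Big(1-\frac g{3N}\Big)a_j .$$
Since $a_0\le T$ and $g\le N$, the lemma follows. ∎

**Theorem 3.** *Run BatchSG($N$) for every power of two $N<2n$, and keep the smallest output. This takes $O(nk\log n)$ queries. If $\lambda=\ln(r/L^2)\ge8$, then with probability at least $3/4$ the result has value at least $(1-\delta)T$ and size $O(L+L^2/\lambda)\,\mathsf{opt}_r$.*

*Proof.* Each run makes at most $nk$ queries. Consider the run with $|O|\le N<2|O|$, and set
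$$m=\lceil8L/\lambda\rceil\le2L,\qquad t=\lceil12mLN/r\rceil\le13mLN/r .$$
Then $t/N\le26L^2/r=26\mathrm e^{-\lambda}\le\mathrm e^{-\lambda/4}$. Both terms in Lemma 2 are therefore at most $\mathrm e^{-2L}$, and $\mathbb E\,d(\mathbf s^t)\le2\delta^2T\le\delta T/4$.

By Markov's inequality, $d(\mathbf s^t)\le\delta T$ with probability at least $3/4$. Finally, $|\mathbf s^t|\le t\le26mL\,\mathsf{opt}_r$. ∎

**Remark 1.** Here sampling improves the value reached, as well as the running time. Let $k=2$, let $f$ count the covered targets in $\{0,\dots,r\}$, and let $T=r+1$. For $j\in[r]$ and $0\le a\le r$, the element $e_{j,a}$ covers target $a$ in position 1. In position 2, $e_{j,0}$ covers target $j$ and the other elements cover nothing. There are $r$ disjoint covers. With bad tie-breaking, plain greedy selects all pairs $(e_{j,0},2)$ and is then stuck at $\frac r{r+1}T$.

### 3.2 NoisySG Algorithm

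For $k<L$ fewer covers suffice, because a random position is correct with probability $1/k$.

A *noise* $\omega$ of rate $q$ marks each element independently with probability $q$, and gives each marked element an independent uniform position. The $k$-set $\mathbf s^\omega$ has the same support as $\mathbf s$, but its marked elements take their positions from $\omega$. We first show that under noise every partial solution can be repaired cheaply.

**Lemma 3.** *Let $1\le m\le r$ be an integer. For every $k$-set $\mathbf s$ there is a random $k$-set $\mathbf u$, independent of $\omega$ and with support disjoint from $supp(\mathbf s)$, such that*
$$\mathbb E|\mathbf u|\le2m\,\mathsf{opt}_r,\qquad\mathbb E\,d\big((\mathbf s\sqcup\mathbf u)^\omega\big)\le\Big(q+\frac{2km}{qr}\Big)^mT.$$

*Proof.* Let $S=supp(\mathbf s)$. Form $m$ disjoint groups of $g=\lfloor r/m\rfloor\ge r/(2m)$ covers, and choose one cover from each group, uniformly and independently. Let $\mathbf u$ be the join of the chosen covers, restricted to $V\setminus S$. Then $\mathbb E|\mathbf u|\le|O|/g\le2m\,\mathsf{opt}_r$.

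Call $e\in O$ *correct* if it has position $\mathbf o(e)$ in $(\mathbf s\sqcup\mathbf u)^\omega$. The deficit is at most $h$ of the set of correct elements. An element of $S\cap O$ is correct with probability at least $q/k$, and an element of $supp(\mathbf u)$ with probability at least $1-q$.

Different groups are independent. Fix the set $A_0$ of correct elements in the earlier groups, and number the covers of the current group $1,\dots,g$. Let $A_j$ be $A_{j-1}$ together with the correct elements of $S\cap O_j$, and put
$$\sigma_j=h(A_{j-1})-h\big(A_{j-1}\cup(S\cap O_j)\big).$$
Lemma 1(a) gives $\mathbb E[h(A_{j-1})-h(A_j)]\ge\frac qk\mathbb E\sigma_j$. Summing, we get $\sum_j\mathbb E\sigma_j\le\frac kqh(A_0)$.

Since $h(A_{j-1}\cup O_j)=0$, supermodularity gives $h(A_{j-1}\cup(O_j\setminus S))\le\sigma_j$. So if cover $j$ is chosen, Lemma 1(a) bounds the expected value of $h$ after this group by $q\,h(A_0)+\mathbb E\sigma_j$. Averaging over $j$, each group multiplies the expectation by at most $q+k/(qg)$. ∎

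The expected deficit may be too small to estimate by sampling, so the algorithm uses relative gains:
$$w_{\mathbf s}(e,i)=\mathbb E_\omega\left[\frac{d(\mathbf s^\omega)-d((\mathbf s\sqcup(e,i))^\omega)}{d(\mathbf s^\omega)+\delta T}\right].$$

> **Algorithm 2: NoisySG($q$).** Start from $\mathbf s=\mathbf 0$ and repeat:
> 1. Draw $\Upsilon=\Theta(n^2\log(nk))$ fresh noises of rate $q$.
> 2. If one of them satisfies $d(\mathbf s^\omega)\le\delta T$, return $\mathbf s^\omega$. Otherwise, if $supp(\mathbf s)=V$, stop without output.
> 3. Estimate every $w_{\mathbf s}(e,i)$ by its sample mean, and add to $\mathbf s$ the pair with the largest estimate.

**Theorem 4.** *Run NoisySG($2^{-j}$) for $1\le j\le\lceil\log_2n\rceil$, and keep the smallest output. This takes $\mathrm{poly}(n,k)$ queries. If $\lambda=\ln(r/(kL))\ge8$, then with probability at least $3/4$ the result has value at least $(1-\delta)T$ and size $O(L+L^2/\lambda)\,\mathsf{opt}_r$.*

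*Proof.* Consider the run with $\mathrm e^{-\lambda/2}\le q<2\mathrm e^{-\lambda/2}$, and let $m=\lceil8L/\lambda\rceil\le2L$. Then $q+2km/(qr)\le6\mathrm e^{-\lambda/2}\le\mathrm e^{-\lambda/4}$. So the deficit bound in Lemma 3 is at most $\delta^2T$.

The sampled ratios lie in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ the following hold in every iteration:

- all estimates have error at most $1/(32n)$;
- the algorithm returns if $\Pr[d(\mathbf s^\omega)\le\delta T]\ge1/2$.

Assume this, and consider an iteration that does not return. By (2) and Lemma 3,
$$\mathbb E_{\mathbf u}\sum_{(e,i)\in\mathbf u}w_{\mathbf s}(e,i)\ \ge\ \mathbb E\frac{d(\mathbf s^\omega)}{d(\mathbf s^\omega)+\delta T}-\frac{\delta^2T}{\delta T}\ \ge\ \frac14-\delta\ \ge\ \frac18 .$$
Thus $supp(\mathbf s)\ne V$, and the largest score is at least $1/(8\,\mathbb E|\mathbf u|)\ge1/(8n)$. The selected pair has at least half of the largest score, hence at least $1/(32m\,\mathsf{opt}_r)$.

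Let $\Phi(\mathbf s)=\mathbb E\ln(1+d(\mathbf s^\omega)/(\delta T))\in[0,2L]$. Since $\ln(a/b)\ge(a-b)/a$, adding $(e,i)$ lowers $\Phi$ by at least $w_{\mathbf s}(e,i)$. So the algorithm returns after adding at most $64mL\,\mathsf{opt}_r$ pairs. ∎

Theorem 1(a) follows from Theorem 3 when $k\ge L$, and from Theorem 4 when $k<L$.

## 4 Lower Bounds

The hard instances have $R\ge r$ hidden blocks of equal size. In each of the first $r$ blocks, every element has a hidden correct position, and the correctly assigned block is a cover.

We want a block's worth of selected elements to shrink the deficit only by a factor $\mathrm e^{-1/M}$, although one correct block removes it entirely. This becomes consistent with (1) once a fraction $q$ of every block has wrong positions, since then no block can be completed. At that point we switch to a function that ignores the covers. The switch costs a factor $q^{-O(M)}$ in the deficit. We take $q\approx M^2/R$ and reach the final $M$ by doubling.

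### 4.1 Gluing Deficit Functions

Let $x_j$ and $y_j$ be the fractions of block $j$ with correct and wrong positions. We work on
$$\Omega=\{z=(x_j,y_j)_{j\in[R]}\ge0:\ x_j+y_j\le1\ \text{for all }j\},$$
and write $X=\sum_jx_j$, $Y=\sum_jy_j$ and $U=X+Y$. A coordinate $a\in\{x_j,y_j\}$ is *free* at $z$ if $x_j+y_j<1$.

All functions below are Lipschitz on $\Omega$ and have right partial derivatives in free coordinates. We write $D_aA$ for **minus** the right derivative of $A$ in coordinate $a$.

A function $A$ is **valid** on a down-closed set $S\subseteq\Omega$ if $A\ge0$ on $S$ and
$$D_aA(z)\ge D_aA(z')\ge0\qquad\text{whenever }z\le z'\in S\text{ and }a\text{ is free at }z'.$$
The product and chain rules give two facts.

- Validity is preserved by sums, products, positive multiples and $A\mapsto(A-1)_+$.
- If $\psi\ge0$ is convex and nonincreasing, and $\xi$ is a sum of nondecreasing concave functions of single coordinates, then $\psi(\xi)$ is valid.

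Write $A\preceq B$ at $z$ if $A(z)\le B(z)$ and $D_aA(z)\le D_aB(z)$ for every free $a$. Our reference function is
$$Q=\mathrm e^{-U/R}\prod_{j}(1-x_j).$$
It is valid, vanishes when some $x_j=1$, and satisfies
$$Q/R\le D_aQ\le2\mathrm e^{-U/R}.\tag{3}$$
Call $A$ **$K$-tame** on a set if $Q\preceq A\preceq KQ$ at each of its points.

**Lemma 4 (Gluing).** *Let $S$ be down-closed. Let $Z$ and $B$ be valid on $\Omega$, and let $A$ be valid on $S\cap\{Z>0\}$. Suppose that $B\preceq A$ on $S\cap\{0<Z\le1\}$, and put*
$$\Gamma=ZA+(1-Z)_+B.$$

*(a) $\Gamma$ is valid on $S$.*

*(b) Suppose also that $A$ is $K$-tame on $S\cap\{Z>0\}$, that $B$ is $K$-tame on $S\cap\{Z\le1\}$, and that $Z\le H$ and $D_aZ\le H$ everywhere, where $H\ge1$. Then $\Gamma$ is $2RHK$-tame on $S$.*

*Proof.* Clearly $\Gamma\ge0$ on $S$. We have $D_a\Gamma=J_1+J_2$, where
$$J_1=(D_aZ)\,(A-\mathbb 1_{Z\le1}B),\qquad J_2=Z\,D_aA+(1-Z)_+D_aB .$$
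Where $Z=0$ we have $D_aZ=0$. So both terms are nonnegative on $S$. Fix $z\le z'\in S$ with $a$ free at $z'$.

*The term $J_1$.* If $Z(z')=0$, then $J_1(z')=0$. Otherwise it suffices to show that $A-\mathbb 1_{Z\le1}B$ is at least as large at $z$ as at $z'$. If $Z(z)>1$, this follows from $A(z)\ge A(z')$. If $Z(z)\le1$, move from $z$ to $z'$ one coordinate at a time. The path stays in $S\cap\{0<Z\le1\}$, where $B\preceq A$, so $A-B$ does not increase along it.

*The term $J_2$.* Suppose first that $Z(z')>0$. Let
$$\psi(\zeta)=\zeta\,D_aA(z')+(1-\zeta)_+D_aB(z').$$
Validity of $A$ and $B$ gives $J_2(z)\ge\psi(Z(z))$. The function $\psi$ is nondecreasing on $[Z(z'),\infty)$, because $D_aA(z')\ge D_aB(z')$ when $Z(z')\le1$. Hence $J_2(z)\ge\psi(Z(z'))=J_2(z')$.

Now let $Z(z')=0$. If $Z(z)\le1$, then $J_2(z)\ge D_aB(z)\ge D_aB(z')=J_2(z')$. If $Z(z)>1$, take a point with $Z=1$ on the segment from $z$ to $z'$ and combine the two previous cases. This proves (a).

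For (b), note that $1\le Z+(1-Z)_+\le H$. Thus $Q\le\Gamma\le HKQ$ and $D_aQ\le J_2\le HK\,D_aQ$. By (3), $0\le J_1\le HKQ\le RHK\,D_aQ$. ∎

### 4.2 The Hard Function

Let $M\ge1$ be a power of two with $M^2\le R$. For $0\le\ell\le\ell^*=2+\log_2M$, put
$$M_\ell=2^{\ell-2},\qquad q_\ell=\frac{M_\ell^2}{8R},\qquad S_\ell=\{z\in\Omega:X<2M_\ell\}.$$
Then $M_{\ell^*}=M$, and $\frac1{32R}\le q_\ell\le\frac18$ for $\ell\ge1$.

Let $\rho(t)=\mathrm e^{-t}$ for $0\le t\le1$, and $\rho(t)=\mathrm e^{-1}(2-t)_+$ for $t\ge1$. This function is convex and nonincreasing. Define the valid functions
$$P_\ell=\rho\Big(\frac X{M_\ell}\Big)\exp\Big(4M_\ell-\frac Y{M_\ell}\Big),\qquad
Z_\ell=\bigg(\sum_{j=1}^R\Big(8-\frac{y_j+\min\{x_j,5q_\ell\}}{q_\ell}\Big)_+-1\bigg)_+ .$$
Note that $\{P_\ell>0\}=S_\ell$. With $\Lambda_\ell=2R\,q_\ell^{-4M_\ell}$, define recursively
$$G_0=2R\,\mathrm e^{-U/R},\qquad F_\ell=P_\ell G_\ell+(1-P_\ell)_+Q,$$
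$$G_\ell=Z_\ell\,\Lambda_\ell F_{\ell-1}+(1-Z_\ell)_+G_0\quad(\ell\ge1).$$

**Lemma 5.** *Each $G_\ell$ is valid and $K_\ell$-tame on $S_\ell$, where $\ln K_{\ell^*}=O(M\ln(2R/M^2))$.*

*Proof.* We use two observations. First, $D_aG_0=2\mathrm e^{-U/R}$, so by (3)
$$G_0\text{ is }K\text{-tame wherever }\textstyle\prod_j(1-x_j)\ge2R/K.\tag{4}$$
Second,
$$1-x\ge q^{2x}\qquad\text{for }0<q\le\tfrac12,\ \ 0\le x\le1-q.\tag{5}$$
Indeed, $q^{2x}\le4^{-x}\le1-x$ for $x\le1/2$, and $q^{2x}\le q$ for $x\ge1/2$.

On $S_0$ we have $\prod_j(1-x_j)\ge1-X\ge1/2$. So the claim holds for $\ell=0$ with $K_0=4R$.

Assume the claim for $\ell-1$. Apply Lemma 4 with $S=\Omega$, $(Z,A,B)=(P_{\ell-1},G_{\ell-1},Q)$ and $H=4\mathrm e^{2M_\ell}$. It shows that $F_{\ell-1}$ is valid and $8R\,\mathrm e^{2M_\ell}K_{\ell-1}$-tame on all of $\Omega$.

Now take a point of $S_\ell$ with $Z_\ell\le1$. Every summand in $Z_\ell$ is at most 2, so $y_j\ge q_\ell$ for all $j$. The constraint $x_j+y_j\le1$ gives $x_j\le1-q_\ell$. By (5),
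$$\prod_j(1-x_j)\ge q_\ell^{2X}\ge q_\ell^{4M_\ell}.$$
By (4), $G_0$ is $\Lambda_\ell$-tame at this point. In particular, $G_0\preceq\Lambda_\ell Q\preceq\Lambda_\ell F_{\ell-1}$ there.

We may therefore apply Lemma 4 with $S=S_\ell$, $(Z,A,B)=(Z_\ell,\Lambda_\ell F_{\ell-1},G_0)$ and $H=32R$. This proves the claim for $\ell$, with
$$K_\ell=2^{10}R^4\,\mathrm e^{2M_\ell}\,q_\ell^{-4M_\ell}\,K_{\ell-1}.$$

Let $\mu=\ln(2R/M^2)\ge\ln2$. Writing $M_\ell=2^{-i}M$, we obtain
$$\ln K_{\ell^*}=O\Big(\ell^*\ln(2R)+\sum_{i\ge0}2^{-i}M(\mu+i+1)\Big).$$
This is $O(M\mu)$, because $\ln(2R)=\mu+2\ln M$ and $\ell^*=2+\log_2M$. ∎

Next we show that the construction hides the blocks. Put $\eta=1/(64R^2)$ and $\theta=r/(kR)$. A point of $\Omega$ is **typical** if

- $|x_j+y_j-U/R|\le\eta$ for all $j$;
- $x_j\le U/(kR)+\eta$ for $j\le r$, and $x_j=0$ for $j>r$.

Every typical point satisfies
$$x_j\le\frac U{2R}+\eta,\qquad X\le\theta U+\frac1{64}.\tag{6}$$
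A function is **blind** if its value at typical points depends only on $U$.

**Lemma 6.** *If $\theta M\le1/4$, every $G_\ell$ is blind.*

*Proof.* Fix $\ell\ge1$ and write $q=q_\ell$, so that $\eta\le q/(2R)$. We claim that at typical points
$$Z_\ell=(8R-1-U/q)_+.\tag{7}$$

If $U/R\le8q-\eta$, then $x_j\le5q$ and $x_j+y_j\le8q$. The $j$-th summand of $Z_\ell$ is then $8-(x_j+y_j)/q$, which gives (7).

If $U/R>8q-\eta$, then $x_j+y_j\ge8q-2\eta$. Also $y_j\ge U/(2R)-2\eta$, so $y_j+5q\ge8q-2\eta$. Every summand is thus at most $2\eta/q\le1/R$, and both sides of (7) vanish.

We now use induction, starting from the blind function $G_0$. By (7), $F_{\ell-1}$ affects $G_\ell$ at a typical point only if $U<8Rq=M_\ell^2=4M_{\ell-1}^2$. At such a point, (6) gives $X\le M_\ell/4+1/64\le M_{\ell-1}$. Hence
$$P_{\ell-1}=\exp(4M_{\ell-1}-U/M_{\ell-1})\ge1,$$
and $F_{\ell-1}=P_{\ell-1}G_{\ell-1}$ depends only on $U$. ∎

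A **profile** is a blind function $F$ that is valid on $\Omega$, has $F(0)=1$, and vanishes whenever some $x_j=1$.

**Lemma 7.** *There is an absolute constant $C$ such that the following hold.*

*(a) Let $M\ge1$ be a power of two with $M^2\le R$ and $\theta M\le1/4$. Some profile satisfies*
$$F\ge\exp\big(-U/M-CM\ln(2R/M^2)\big)$$
*at every typical point with $\theta U\le M/4$.*

*(b) Some profile satisfies $F\ge\frac12\mathrm e^{-2U}$ at every typical point with $\theta U\le1/8$.*

*Proof.* For (a), take
$$F=\Big(1-\frac{2\theta U}M\Big)_+\,\rho\Big(\frac XM\Big)\,\mathrm e^{-Y/M}\,\frac{G_{\ell^*}}{G_{\ell^*}(0)}.$$
It is valid on $\Omega$ by Lemma 5 and Lemma 4(a) with $B=0$. If some $x_j=1$, then either $X\ge2M$ or $G_{\ell^*}\le K_{\ell^*}Q=0$. In both cases $F=0$.

At a typical point where the first factor is positive, (6) gives $X\le M$. There $\rho(X/M)\mathrm e^{-Y/M}=\mathrm e^{-U/M}$, so $F$ is blind by Lemma 6.

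At a typical point with $\theta U\le M/4$, the first factor is at least $1/2$. Since all $x_j\le3/4$, (5) gives $G_{\ell^*}\ge Q\ge\mathrm e^{-1}16^{-M}$. Together with $G_{\ell^*}(0)\le K_{\ell^*}$, this proves (a).

For (b), take $F=(1-4\theta U)_+\,\rho(2X)\,\mathrm e^{-2Y}$. It is valid and vanishes for $X\ge1$. By (6), it equals $(1-4\theta U)_+\mathrm e^{-2U}$ at typical points. ∎

### 4.3 Query Lower Bounds

**Lemma 8.** *Let $F$ be a profile with $F>2\delta$ at all typical points with $U\le\beta$. Let $n$ be a multiple of $R$, and let $T\ge n^2/\delta$ be an integer. There is a random integer-valued instance with $r$ disjoint covers of size $n/R$ that has the following property. An algorithm making at most $\kappa$ queries outputs $\mathbf s$ with $f(\mathbf s)\ge(1-\delta)T$ and $|\mathbf s|\le\beta n/R$ with probability at most*
$$3R(\kappa+1)\exp\big(-n/(2^{13}R^5)\big).$$

*Proof.* Split $V$ uniformly at random into $R$ blocks of size $b=n/R$. Give each element of the first $r$ blocks an independent uniform correct position. In the other blocks all positions are wrong. A $k$-set $\mathbf s$ then determines a point $z(\mathbf s)\in\Omega$, with $U=|\mathbf s|/b$. Define
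$$f(\mathbf s)=\big\lfloor T\big(1-F(z(\mathbf s))\big)\big\rfloor+|\mathbf s|\,(2n-|\mathbf s|).$$

*The instance.* Adding a pair $(e,i)$ raises one coordinate $a$, determined by the pair, by $1/b$. The resulting gain of $T(1-F)$ is an integral of $T\,D_aF$. So $T(1-F(z(\cdot)))$ satisfies (1).

Rounding down preserves monotonicity and changes each marginal gain by less than 1. The second term of $f$ has marginal gain $2n-2|\mathbf s|-1\ge1$, which falls by at least 2 whenever $\mathbf s$ is strictly extended. Hence $f$ satisfies (1). Also $f(\mathbf 0)=0$, and each of the first $r$ blocks, correctly assigned, is a cover.

*One query.* Fix $\mathbf s$. By Hoeffding's inequality for sampling without replacement [18],
$$\Pr\big[\,|x_j+y_j-U/R|>\eta/2\,\big]\le2\mathrm e^{-b\eta^2/2}.$$
Given the blocks, $bx_j$ is binomial for $j\le r$, so $x_j>(x_j+y_j)/k+\eta/2$ has probability at most $\mathrm e^{-b\eta^2/2}$. Thus $z(\mathbf s)$ is typical except with probability $3R\,\mathrm e^{-b\eta^2/2}$. Here $b\eta^2/2=n/(2^{13}R^5)$.

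*All queries.* Since $F$ is blind, there is a function $f_0$ of $|\mathbf s|$ alone, independent of the hidden choices, that equals $f(\mathbf s)$ whenever $z(\mathbf s)$ is typical. Fix the algorithm's coins and run it on $f_0$ for at most $\kappa$ queries. Its queries and its output are at most $\kappa+1$ fixed $k$-sets.

Except with the stated probability, all of them are typical, and then the run on $f$ is identical. In that case an output with $|\mathbf s|\le\beta b$ has $f(\mathbf s)<(1-2\delta)T+n^2\le(1-\delta)T$. ∎

It remains to choose parameters. We use that $\mathrm e^{-L/2}>2\delta$.

*Proof of Theorem 1(c).* Here $r\le cL^2$ and $r\le ckL$. Let $M$ be the smallest power of two that is at least $\max\{\sqrt r,4r/k\}$, and let $R=M^2\ge r$. Then $M\le2\max\{\sqrt c,4c\}L$.

We have $\theta M=r/(kM)\le1/4$, and $\theta U\le r/k\le M/4$ on all of $\Omega$. So Lemma 7(a) gives $F\ge\exp(-M-CM\ln2)$ at every typical point. This is at least $\mathrm e^{-L/2}$ if $c$ is small enough. Apply Lemma 8 with $\beta=R$, which puts no restriction on $|\mathbf s|$. ∎

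*Proof of Theorem 1(b).* Let $\lambda=\ln(r/r^*)\ge8$ and $R=\lceil r\max\{1,L/k\}\rceil$. Then
$$\mathrm e^\lambda L^2\le R\le2\mathrm e^\lambda L^2,\qquad\theta\le1/L.$$
Fix an absolute constant $\epsilon\in(0,1)$ with $C\epsilon(2+\ln(1/\epsilon))\le1/4$.

*Case 1: $\epsilon L\ge\lambda$.* Let $M\ge1$ be the power of two in $(\frac{\epsilon L}{2\lambda},\frac{\epsilon L}\lambda]$, and let $\beta=ML/4$. Then $M^2\le R$, $\theta M\le1/4$ and $\theta\beta\le M/4$. Moreover,
$$M\ln\frac{2R}{M^2}\le\frac{\epsilon L}\lambda\ln\frac{16\lambda^2\mathrm e^\lambda}{\epsilon^2}\le\epsilon L\Big(2+\ln\frac1\epsilon\Big)\le\frac L{4C}.$$
Lemma 7(a) gives $F\ge\mathrm e^{-L/2}>2\delta$ at typical points with $U\le\beta$.

*Case 2: $\epsilon L<\lambda$.* Let $\beta=L/8$. Lemma 7(b) gives $F\ge\frac12\mathrm e^{-L/4}>2\delta$ at typical points with $U\le\beta$.

In both cases $\beta\ge\frac\epsilon{16}(L+L^2/\lambda)=\frac\epsilon{16}\beta^*$. Since $\mathsf{opt}_r\le n/R$, Lemma 8 completes the proof. ∎

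**Remark 2.** No comparable guarantee holds against $\mathsf{opt}$. Take $\delta$ small enough that Theorem 1(c) applies with one cover, and let $F$ be the profile from its proof, on $n$ elements. Add $rn^2$ new elements and use the deficit $T\,F\cdot(1-w/n^2)_+$, where $w$ counts the selected new elements. This instance satisfies (1), has $r$ disjoint covers, and has $\mathsf{opt}\le n$. Yet a typical $k$-set needs $w>n^2/2$ to reach $(1-\delta)T$.

## 5 Exact Covers

*Proof of Theorem 2(a).* Let $\delta=1/(2T)$ and $r=\nu$. Then $r^*=\Theta(\tau)$, and every $k$-set with deficit at most $\delta T$ is a cover. For small $c_1$ the claim is empty unless $r\ge\mathrm e^8r^*$, so assume this.

If $k\ge L$, take $N$ and $t$ from the proof of Theorem 3. Cut the $N$ batches into $p=\lfloor N/t\rfloor\ge\lfloor r/(26L^2)\rfloor$ runs of $t$ batches, and restart BatchSG from $\mathbf 0$ on each run. Every run has the same distribution as the first. So each yields a cover with probability at least $3/4$.

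If $k<L$, let $p=\lfloor r/(2kL)\rfloor$. Independently give each element a uniform position in a uniformly chosen one of $p$ $k$-sets. By Lemma 1(b), each of these has expected deficit at most $(1-\frac1{pk})^rT\le\delta^2T$. So each is a cover with probability at least $3/4$.

In both cases $p=\Omega(\nu/\tau)$, and the $p$ candidates have disjoint supports. By Markov's inequality, at least half of them are covers with probability at least $1/2$. The algorithm tries all the polynomially many values of $N$, $t$ and $p$, and keeps the largest family of covers found. ∎

*Proof of Theorem 2(b).* Let $\delta=T^{-1/2}$ and $r=\lfloor cr^*\rfloor=\Theta(\tau)$. The proof of Theorem 1(c) gives a profile with $R=O(\ln^2T)$. Let $n$ be the largest multiple of $R$ not exceeding $T^{1/4}$. Then $T\ge n^2/\delta$ and $n/R^5=\Omega(n/\log^{10}n)$, so Lemma 8 gives the bound. ∎

## 6 Conclusions

The threshold in $\mathsf{kSC}$ can be approached within a factor $1-\delta$ once there are $\Theta(L\min\{k,L\})$ disjoint covers, and fewer do not suffice. Above that point, the optimal size factor is $\Theta(L+L^2/\ln(r/r^*))$. For large $k$, stochastic greedy with small samples is optimal in both respects.

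The lower bounds concern general functions given by an oracle. Structured utilities, such as the revenue function of [1], may need less redundancy. We did not optimize constants, and the exact constant in the exponent of $\exp(-\Theta(\sqrt r))$ remains open. It is also open whether the guarantee of NoisySG can be obtained with nearly linear query complexity.

## References

1. H. T. Nguyen, T. D. Tran, N. L. Giang, C. V. Pham. Fast stochastic greedy algorithm for $k$-submodular cover problem. arXiv:2511.00869, 2025.
2. Pham et al. The original streaming algorithm for unit-cost $\mathsf{kSC}$, as reported in [1, 3, 4].
3. W. Wang, G. Gutin, Y. Mao, D. Du, X. Zhang. Streaming algorithms for the $k$-submodular cover problem. arXiv:2312.03593, 2023.
4. X. Li, D. Du, Q. Liu, Y. Zhou, M. Li. $k$-submodular cover problem with a matroid constraint. arXiv:2610.26989, 2026.
5. J. Ward, S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms*, 2016.
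6. S. Iwata, S. Tanigawa, Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. *SODA*, 2016.
7. S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.
8. N. Ohsaka, Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. *NIPS*, 2015.
9. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.
10. G. Călinescu, C. Chekuri, J. Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms*, 2009.
11. U. Feige, M. M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 2002.
12. K. Chandrasekaran, C. Chekuri, W. Zhu. Online disjoint spanning trees and polymatroid bases. arXiv:2503.19999, 2025.
13. B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
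14. M. Feldman, C. Harshaw, A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. *COLT*, 2017.
15. U. Feige, V. S. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
16. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

18\. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

19\. M. Bateni, M. Hajiaghayi, M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Trans. Algorithms*, 2013.

20\. V. S. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.
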